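# Approximating Gaussian Mixtures in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian location mixture can be approximated by a mixture with finitely many components. Ma, Wu and Yang determined how many components are needed on the line. This paper answers the question when the dimension grows. For mixing distributions on a ball of radius $M$ in $\mathbb R^d$ and total variation error $\varepsilon$, we give an explicit function $F(d,M,\varepsilon)$ such that the worst-case number of components is $\exp((1+o(1))F)$. This holds whenever $d$ and $M^2+\log(1/\varepsilon)$ tend to infinity, at any relative speed. The function has three regimes. Random sampling attains the optimal exponent in the first two, and is exponentially wasteful in the third. The same formula gives the metric entropy of the class.

## 1 Introduction

Replacing a general Gaussian mixture by a finite one is a basic step in density estimation and empirical Bayes theory. The number of components needed controls the metric entropy of the model, and through it the known guarantees for nonparametric maximum likelihood [4, 5, 6, 7].

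In dimension one the answer is known. For mixing distributions on $[-M,M]$, with $M$ at most a small power of $1/\varepsilon$, Ma, Wu and Yang [2] show that the number of components is of order $L/\log(1+\sqrt L/M)$, where $L=\log(1/\varepsilon)$. They raise the multivariate problem in their closing discussion [2, Section 5.3]. To our knowledge, no matching bounds were known for the joint dependence on dimension, radius and accuracy. *This paper determines the exponent of the number of components when the dimension is allowed to grow.*

Our starting point comes from fair representation learning. Gitiaux and Rangwala [1] pass a bounded representation through a Gaussian channel and treat the $\chi^2$ mutual information $I_{\chi^2}$ of the channel as an effective alphabet size. A mixture centered at $m$ sample points is then within $\sqrt{I_{\chi^2}/m}$ of the true density, in every dimension. Their converse attaches independent random bits to many atoms.

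This suggests that $I_{\chi^2}/\varepsilon^2$ components are needed. We show that this is correct once one of two parts of the information is removed. At low accuracy, one removes the part carried by outputs of probability below $\varepsilon$. At high accuracy, one removes the part carried by spherical harmonics that the channel damps by a factor larger than $\varepsilon$. Our lower bound also attaches random bits to atoms. It holds against approximations with arbitrary weights and arbitrary centers.

**Related work.** Moment matching gives polylogarithmic bounds in fixed dimension [4, 5, 6]. The identity relating the smoothed empirical measure to the $\chi^2$ mutual information appears in Goldfeld et al. [3].

At constant accuracy, our problem is a form of channel resolvability, where Han and Verdú [8] showed that Shannon capacity is the relevant rate. Hayashi [9] and Yagli and Cuff [10] obtained error exponents for randomly drawn codebooks. Our sampling bound is a Gaussian instance of these results, and the function $J$ below is Shannon's cone exponent [11]. What is new is the converse against all finite mixtures at every accuracy, and the third regime.

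The proofs use several classical tools: Maurey's sampling argument combined with a finite-rank approximation [12, 13], the pigeonhole partial coloring method [14, 15], the subset packings of identification codes [16], and an uncertainty inequality in the style of [17].

## 2 Counting Mixture Components

### 2.1 Background

Let $\varphi_x$ be the density of $\mathcal N(x,I_d)$, and let $f_P=\int\varphi_x\,P(dx)$. Write $\mathrm{TV}(f,f')=\frac12\|f-f'\|_1$. Let $\mathcal P$ be the set of probability measures on $\{x\in\mathbb R^d:|x|\le M\}$. Throughout,

$$d\ge3,\quad M\ge1,\quad 0<\varepsilon\le\tfrac13,\qquad L=\log(1/\varepsilon),\quad D=d+M+L,\quad \Delta=\log D.$$

The letters $c,C$ and the constants in $O(\cdot)$ are absolute.

**Definition 2.1 (Approximation order).** $m^*(\varepsilon)$ is the least $m$ such that, for every $P\in\mathcal P$, some probability measure $Q$ on $\mathbb R^d$ with at most $m$ atoms satisfies $\mathrm{TV}(f_P,f_Q)\le\varepsilon$.

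**Definition 2.2 (Metric entropy).** $\mathcal E(\varepsilon)=1+\log\mathcal N(\varepsilon)$, where $\mathcal N(\varepsilon)$ is the least number of TV balls of radius $\varepsilon$, with centers in $L^1$, that cover $\{f_P:P\in\mathcal P\}$.

Let $P_m$ be the empirical measure of $m$ draws from $P$. The variance computation of [1, 3], with $\varphi_0$ as reference density, gives

$$\mathbb E\|f_{P_m}-f_P\|_1\le\sqrt{e^{M^2}/m}.\tag{1}$$

To sharpen (1), we describe the channel in two ways. The first uses the cosine $t\in[0,1)$ of the angle between input and output. Put $r=\frac12\big(Mt+\sqrt{M^2t^2+4d}\big)$ and

$$G(t)=-\frac d2\log(1-t^2),\qquad \Lambda(t)=d\log\frac r{\sqrt d}+\frac{Mrt-M^2}2,\qquad J=G-\Lambda .$$

Up to polynomial factors, $e^{-G(t)}$ is the measure of a spherical cap, and $e^{-J(t)}$ is the likelihood that the channel produces the cosine $t$.

The second description uses the degree $k$ of a spherical harmonic. Put $H(0)=B(0)=0$ and, for $k>0$,

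$$H(k)=k\log\Big(1+\frac dk\Big)+d\log\Big(1+\frac kd\Big),\qquad B(k)=\min_{0<s<1}\beta_k(s),$$

$$\beta_k(s)=\frac12\Big[M^2s-k-k\log\frac{M^2s}k-(d+k)\log(1-s)\Big].$$

There are about $e^{H(k)}$ harmonics of degree $k$, and the channel multiplies each by about $e^{-B(k)}$.

**Definition 2.3 (Approximation exponent).** For $L\ge0$, let $F(L)=\min\{F_1(L),F_2(L)\}$, where

$$F_1(L)=2L+\max_{t:\,J(t)\le L}\,(G-2J)(t),\qquad F_2(L)=2L+\max_{k:\,B(k)\ge L}\,(H-2B)(k).$$

The maxima can be located explicitly. Let $z$ be the positive root of $z(2z+d)=2M^2(z+d)$. Define $t_0,t_c,k_c>0$ and $A$ by

$$t_0^2=\frac{M^2}{M^2+d},\qquad t_c^2=\frac{2z}{2z+d},\qquad 2k_c(d+k_c)=dz,$$

$$A=z-M^2+d\log\Big(1+\frac zd\Big)-\frac d2\log\Big(1+\frac{2z}d\Big).$$

Let $t_L\ge t_0$ solve $J(t_L)=L$, and let $k_L$ solve $B(k_L)=L$.

**Proposition 2.1.** *Let $L_1=J(t_c)$ and $L_2=B(k_c)$. Then $0<L_1<L_2$, and*

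$$F(L)=\begin{cases}G(t_L),&0\le L\le L_1,\\ A+2L,&L_1\le L\le L_2,\\ H(k_L),&L\ge L_2.\end{cases}$$

*Moreover, for $0\le L'\le L$,*

$$0\le\sqrt{F(L)}-\sqrt{F(L')}\le C\sqrt{L-L'}.\tag{2}$$

### 2.2 Necessary Condition

Our first result shows that no choice of centers and weights improves on the exponent $F$.

**Theorem 2.2.** *Both $\sqrt{\log m^*(\varepsilon)}$ and $\sqrt{\log\mathcal E(\varepsilon)}$ are at least $\sqrt{F(L)}-C\sqrt\Delta$.*

The hard mixing distributions place about $e^F$ random atoms on the sphere of radius $M$. A random bit decides whether each atom stays there or moves to the origin. We show that an $\varepsilon$-approximation reveals an inverse-polynomial fraction of these bits. A mixture of $m$ components can store only $mD^{O(1)}$ bits at this accuracy.

### 2.3 Sufficient Condition

Our second result shows that the exponent $F$ is attained.

**Theorem 2.3.** *Both $\sqrt{\log m^*(\varepsilon)}$ and $\sqrt{\log\mathcal E(\varepsilon)}$ are at most $\sqrt{F(L)}+C\sqrt\Delta$.*

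For $L\le L_2$, independent draws from $P$ suffice. For $L>L_2$, we cover the low harmonics directly and apply sampling only to the rest. A partial coloring argument converts the resulting cover into a finite mixture.

Together, the two theorems give

$$\log m^*(\varepsilon)=F+O\big(\sqrt{F\Delta}+\Delta\big).\tag{3}$$

### 2.4 $\chi^2$ versus Shannon Information

The value $F(0)=\frac d2\log(1+M^2/d)$ is the Shannon capacity of the Gaussian channel with power $M^2$. The constant $A$ corresponds to $\chi^2$ information. If $X$ is uniform on the sphere of radius $M$, then $e^A$ equals, up to a factor $D^{O(1)}$, one plus the $\chi^2$ mutual information between $X$ and the direction of the output.

Shannon information therefore decides the answer at constant accuracy. The prediction $I_{\chi^2}/\varepsilon^2$ has the correct exponent exactly on the interval $[L_1,L_2]$. It is too large on both sides of that interval.

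## 3 Mixtures in Growing Dimension

The error term in (3) is negligible when $F/\Delta\to\infty$. When $d$ is very large, a separate monotonicity argument takes its place.

**Corollary 3.1.** *Along any sequence with $d\to\infty$ and $M^2+L\to\infty$,*

$$\log m^*(\varepsilon)=(1+o(1))\,F(L).$$

*If also $\log d\ge\sqrt{M^2+L}$, then $F=(1+o(1))F_\infty$, where*

$$F_\infty=\begin{cases}\frac12\big(M+\sqrt{2L}\big)^2,&L\le M^2/2,\\ M^2+2L,&L\ge M^2/2.\end{cases}$$

**Examples:**

- *Dimension-free approximation.* Since $m^*$ is nondecreasing in $d$, we get $\sup_d\log m^*\sim F_\infty$. Thus (1) has the optimal exponent among dimension-free bounds when $\varepsilon\le e^{-M^2/2}$.
- *Proportional growth.* The function $F$ is homogeneous of degree one in $(d,M^2,L)$. For $M^2=d$, it starts at about $0.347d$. It is about $0.470d+2L$ for $0.083d\le L\le0.210d$, and it grows like $d\log(L/d)$ as $L/d\to\infty$.
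- *Fixed radius.* If $M$ and $a>0$ are fixed and $d=\lceil L^a\rceil$, then $m^*(\varepsilon)=\varepsilon^{-2(1-1/a)_++o(1)}$. A polylogarithmic dimension already forces polynomially many components once $a>1$.

## 4 Conclusion

In growing dimension, the number of components needed to approximate a Gaussian location mixture is, to first order in the exponent, a truncated $\chi^2$ information divided by $\varepsilon^2$. The metric entropy has the same exponent.

For bounded $d$, the error term in (3) is as large as the main term, so our result complements [2] and does not replace it. The construction in the third regime is not algorithmic. The exact exponents for Hellinger distance and relative entropy remain open.

## 5 Appendix - Proofs of Results

### 5.1 Proof of Proposition 2.1

We need three lemmas, which are also used in the later proofs.

**Lemma 5.1.**

*(a) $J$ decreases to $J(t_0)=0$ and then increases to infinity. The function $G-2J$ increases up to $t_c$, where it equals $A$, and then decreases. For $t_0\le t'\le t$,*

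$$J(t)-J(t')\ge\tfrac23\big(\sqrt{G(t)}-\sqrt{G(t')}\big)^2.\tag{4}$$

*For $t\ge t_c$,*

$$(G-2J)(t)\le A-\tfrac23\big(\sqrt{G(t)}-\sqrt{G(t_c)}\big)^2.\tag{5}$$

*(b) The minimizer $s$ of $\beta_k$ lies in $(0,\frac12)$, and*

$$s=\frac k{M^2(1-s)+d+2k},\qquad 2B'(k)=\log\Big(1+\frac{d+2k}{M^2(1-s)}\Big).\tag{6}$$

*The function $H-2B$ is strictly concave, with its maximum at $k_c<M^2$. Also $k_L\le4M^2L$.*

*Proof.* (a) We have $r^2-d=Mrt$, $\Lambda'=Mr$ and $G'=dt/(1-t^2)$. Put

$$\lambda(t)=\frac{\Lambda'(t)}{G'(t)}=\frac{Mr(1-t^2)}{dt}.$$

Since $r/t$ decreases, $\lambda$ decreases from $\infty$ to $0$. Substitution gives $\lambda(t_0)=1$ and $J(t_0)=0$.

Writing $z=r^2-d$, the equation $\lambda=\frac12$ becomes $t^2=2z/(2z+d)$. The identity $z^2=M^2r^2t^2$ then becomes the quadratic defining $z$. Hence $\lambda(t_c)=\frac12$ and $(G-2J)(t_c)=A$. The monotonicity claims follow from $dJ/dG=1-\lambda$.

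Using $G\ge dt^2/2$,

$$-\frac{d\log\lambda}{d\log G}=\frac{2G}d+\frac{G(1-t^2)}{dt^2}\Big(1-\frac{Mt}{\sqrt{M^2t^2+4d}}\Big)\ge t^2+\frac{1-t^2}2\Big(1-\frac{Mt}{\sqrt{M^2t^2+4d}}\Big).$$

This is at least $\frac13$ for $t\ge t_0$. That is clear if $t^2\ge\frac12$. Otherwise $M^2\le d$, and the last fraction is at most $\frac13$.

Therefore $\lambda(t)\le\lambda(t')\,(G(t')/G(t))^{1/3}$ for $t_0\le t'\le t$. We also have $1-y^{1/3}\ge\frac23(1-y^{1/2})$ for $y\ge0$. Integrating $1-\lambda$ with respect to $G$ gives (4). Integrating $1-2\lambda$ from $t_c$ gives (5).

(b) The function $\beta_k$ is strictly convex. Its stationarity equation is $k(1-2s)=s(M^2(1-s)+d)$. Thus $s<\frac12$, and $s$ increases with $k$. The envelope theorem gives $2B'=\log\frac{k}{M^2s(1-s)}$, which proves (6).

It follows that $B$ is convex and $B'\ge1/(4M^2)$. Since $H'=\log(1+d/k)$, the function $H-2B$ is strictly concave. At its maximum,

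$$M^2(1-s)=\frac{k(d+2k)}d,\qquad s=\frac{kd}{(d+k)(d+2k)}.$$

The first equation gives $k<M^2$. Eliminating $s$ shows that $2k(d+k)/d$ solves the quadratic defining $z$. ∎

We will use two consequences. First, $z\le2M^2$, so

$$1-t_c^2\ge(1+4M^2)^{-1},\qquad L_1\le G(t_c)/2\le M^2.$$

Second, $H$ and $B$ vary by $O(\Delta)$ on any unit interval in $[0,D^{O(1)}]$.

**Lemma 5.2.** *Let $t\ge t_0$ and $\alpha=1/\lambda(t)\ge1$. Let $q$ be the density of $\mathcal N(0,(r^2/d)I_d)$. Then, for $|x|\le M$,*

$$\int\varphi_x^\alpha q^{1-\alpha}\le e^{\alpha\Lambda(t)-G(t)}.$$

*Proof.* With $v=r^2/d$, we have $1+\alpha(v-1)=1/(1-t^2)$. Completing the square shows that the integral equals

$$v^{\alpha d/2}(1-t^2)^{d/2}\exp\big(\tfrac12\alpha(\alpha-1)(1-t^2)|x|^2\big).$$

Since $d/r=r-Mt$, we have $(\alpha-1)(1-t^2)M^2=Mrt-M^2$. ∎

We next recall standard facts about spherical harmonics [18]. Give $S^{d-1}$ its uniform probability measure. The cosine between a fixed point and a uniform point has density $w(t)=c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. Norms and inner products of functions on $[-1,1]$ are taken with respect to $w$.

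The harmonics of degree $j$ form a space of dimension

$$N_j=\frac{2j+d-2}{j+d-2}\binom{j+d-2}j,$$

with reproducing kernel $Z_j(\langle u,\omega\rangle)$. The $Z_j$ are orthogonal polynomials for $w$, and $\|Z_j\|_2^2=\|Z_j\|_\infty=N_j$. A kernel $\sum_jc_jZ_j$ acts on degree $j$ as multiplication by $c_j$. Write $N_{\le k}=\sum_{j\le k}N_j$. By Cauchy–Schwarz, every polynomial $p$ of degree at most $k$ satisfies

$$\|p\|_\infty\le\sqrt{N_{\le k}}\,\|p\|_2.\tag{7}$$

Let $\gamma=\mathcal N(0,I_d)$ and $R_x=\varphi_x/\varphi_0$. The degree-$n$ Hermite component of $R_x$ has squared norm $|x|^{2n}/n!$ in $L^2(\gamma)$. So, for $|x|\le M$ and $0<\eta\le1$, the Hermite truncation $R_x^{\le K}$ satisfies

$$\|R_x-R_x^{\le K}\|_{L^2(\gamma)}\le\eta\qquad\text{when }K=\lceil e^2M^2+2\log(1/\eta)\rceil.\tag{8}$$

If $|u|=1$ and $Y\sim\mathcal N(Mu,I_d)$, then $Y/|Y|$ has density $g(\langle u,\cdot\rangle)$ on the sphere, where

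$$g(t)=e^{-M^2/2}\,\mathbb E\,e^{Mt\chi_d}.$$

Gaussian concentration gives $\|g\|_\infty\le e^{M\sqrt d}$. Write $g=\sum_jb_jZ_j$ and $W(t)=\int_t^1w$.

**Lemma 5.3.**

*(a) For $0\le t\le t_c$, we have $W(t)=e^{-G(t)+O(\Delta)}$ and $g(t)\ge e^{\Lambda(t)-O(\Delta)}$.*

*(b) For $t\ge t_0$ and $\alpha=1/\lambda(t)$, we have $\|g\|_\alpha^\alpha\le e^{\alpha\Lambda(t)-G(t)}$. In particular, $\|g\|_2^2\le e^A$.*

*(c) The $b_j$ are positive, decreasing in $j$, and nondecreasing in $M$. For $j\le D^{O(1)}$, we have $\log b_j=-B(j)+O(\Delta)$, and both $\log N_j$ and $\log N_{\le j}$ equal $H(j)+O(\Delta)$.*

*Proof.* (a) The first claim follows from

$$\frac{c_d}{d-1}(1-t^2)^{(d-1)/2}\le W(t)\le c_d(1-t^2)^{(d-3)/2}$$

and the lower bound on $1-t_c^2$. By Stirling's formula,

$$g(t)\asymp\sqrt d\int_0^\infty\exp\Big(d\log\frac\rho{\sqrt d}-\frac{\rho^2-d}2+M\rho t-\frac{M^2}2\Big)\frac{d\rho}\rho .$$

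The exponent has maximum $\Lambda(t)$ at $\rho=r\ge\sqrt d$. Its second derivative is at least $-2$ on $[r,r+1]$. Integrating over that interval proves the second claim.

(b) Under the density $q$ of Lemma 5.2, the direction is uniform, and $g$ is the conditional expectation of $\varphi_{Mu}/q$ given the direction. Apply Jensen's inequality.

(c) Clearly $b_0=1$. Let $p$ be a homogeneous harmonic polynomial of degree $j\ge1$. Completing the square and using the mean value property,

$$\mathbb E\big[p(Y)e^{-\theta|Y|^2}\big]=(1+2\theta)^{-d/2-j}e^{-\theta M^2/(1+2\theta)}M^jp(u).$$

Insert $|Y|^{-j}=\Gamma(j/2)^{-1}\int_0^\infty\theta^{j/2-1}e^{-\theta|Y|^2}d\theta$ and substitute $s=2\theta/(1+2\theta)$. This gives

$$b_j=\frac{(M^2/2)^{j/2}}{\Gamma(j/2)}\int_0^1s^{j/2-1}(1-s)^{(d+j)/2-1}e^{-M^2s/2}ds=\mathbb E\Big(1-\frac{\chi_j^2}{M^2}\Big)_+^{(d+j)/2-1}.$$

The last expression proves positivity and monotonicity. By Stirling's formula,

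$$b_j=e^{O(\Delta)}\int_0^1e^{-\beta_j(s)}\frac{ds}{s(1-s)}.$$

By (6), the minimizer of $\beta_j$ lies in $[D^{-O(1)},\frac12]$, and $|\beta_j'|\le D^{O(1)}$ between it and $\frac34$. This gives the lower bound on $b_j$.

For the upper bound, note that $e^{-\beta_j(s)}\le e^{M^2/2}\sqrt{s(1-s)}$. Hence, for $0<\delta<1$,

$$e^{-\beta_j(s)}\le e^{-(1-\delta)B(j)+\delta M^2/2}\,(s(1-s))^{\delta/2}.$$

Take $\delta=1/(1+B(j)+M^2)$ and integrate. The estimates for $N_j$ and $N_{\le j}$ follow from Stirling's formula. ∎

*Proof of Proposition 2.1.* Let $A'=\max(H-2B)\ge0$. By Lemma 5.3(a,b),

$$e^{A-O(\Delta)}\le g(t_c)^2W(t_c)\le\|g\|_2^2\le e^A.$$

Also $\|g\|_2^2=\sum_jN_jb_j^2$. Apply (8) with $\eta=1$ and condition on the direction. This shows that the terms with $j>\lceil e^2M^2\rceil$ sum to at most $1$. Lemma 5.3(c) therefore gives $\|g\|_2^2=e^{A'+O(\Delta)}$.

Thus $|A-A'|=O(\log(d+M))$. Both $A$ and $A'$ are homogeneous of degree one in $(d,M^2)$. Multiplying $(d,M^2)$ by an integer tending to infinity shows that $A=A'$.

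Next, $G(t_c)=d\log(1+2k_c/d)<H(k_c)$, because $H'(k)=\log(1+d/k)>2d/(d+2k)$. Since $G(t_c)=A+2L_1$ and $H(k_c)=A+2L_2$, we get $L_1<L_2$.

The three cases now follow from Lemma 5.1. Inequality (2) follows from (4) on $[0,L_1]$, and from $0\le F'\le2$ beyond $L_1$. ∎

### 5.2 Approximation Order and Metric Entropy

**Lemma 5.4.** *We have $\mathcal E(5\varepsilon/4)\le D^Cm^*(\varepsilon)$ and $m^*(\varepsilon)\le D^C\mathcal E(\varepsilon D^{-C})$.*

*Proof.* For the first inequality, let $\eta=\varepsilon/16$ and $\rho=\sqrt d+\sqrt{2\log(1/\eta)}$, so that $\gamma(|y|>\rho)\le\eta$. Suppose $Q$ has $m$ atoms and $\mathrm{TV}(f_P,f_Q)\le\varepsilon$.

Let $f_{\rm far}$ be the part of $f_Q$ coming from atoms of norm above $M+2\rho$. Splitting space at radius $M+\rho$ gives $\int\min(f_P,f_{\rm far})\le2\eta$. Moving those atoms to the origin therefore increases $\int(f_P-f_Q)_+$ by at most $2\eta$.

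Now round the atoms to a Euclidean $\eta$-net, and the weights to an $\ell_1$ $\eta$-net. This costs at most $2\eta$ more. The number of resulting mixtures is at most $(3(M+2\rho)/\eta)^{dm}(3/\eta)^m$, which proves the first inequality.

For the second, let $\eta=\varepsilon D^{-C}$. By (1), we may start from a measure in $\mathcal P$ with at most $n_0=\lceil e^{M^2}/\eta^2\rceil$ atoms and error at most $\eta$.

Suppose the current measure $Q=\sum_{i\le n}\pi_i\delta_{x_i}$ has $n>8\log(2\mathcal N(\eta)/\eta)$ atoms. For $S\subset[n]$, put $\mu_S=\sum_{i\in S}\pi_i\delta_{x_i}$. Label $S$ by $\lfloor\pi(S)/\eta\rfloor$ and by a ball of an optimal $\eta$-cover that contains the mixture of $\mu_S+(1-\pi(S))\delta_0$.

There are fewer than $e^{n/8}$ labels. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. So two sets $S,S'$ with the same label differ in more than $n/4$ places, and we may assume $|S'\setminus S|\ge n/8$.

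The measure $Q+\mu_S-\mu_{S'}$ is nonnegative and has at most $7n/8$ atoms. Its mass is within $\eta$ of one, and its mixture is within $5\eta$ of $f_Q$ in $L^1$. After normalization, the step costs at most $3\eta$ in TV.

The process stops after at most $8\log n_0+1$ steps. For $C$ large, the total error is at most $\varepsilon$. ∎

### 5.3 Proof of Theorem 2.2

We prove the bound for $\mathcal E(\varepsilon)$ on the larger range $\varepsilon\le5/12$. The bound for $m^*$ then follows from Lemma 5.4 and (2).

Call a function $h$ on $[-1,1]$ *$n$-admissible* if $|h|\le1$ and $\|h\|_2^2\le1/n$.

**Lemma 5.5.** *Let $h$ be $n$-admissible and orthogonal to all polynomials of degree at most $k$, where $k\ge0$. If $\psi=\langle g,h\rangle\ge C_0D^2\varepsilon$, then*

$$\mathcal E(\varepsilon)\ge\frac n{8(1+b_{k+1}^2/\psi^2)}.$$

*Proof.* Draw independent uniform points $u_1,\dots,u_n$ on the sphere and independent uniform signs $\sigma_1,\dots,\sigma_n$. Put $g_i=g(\langle u_i,\cdot\rangle)$ and $h_i=h(\langle u_i,\cdot\rangle)$.

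For each $i$, let $P_\sigma$ put mass $1/n$ at $Mu_i$ if $\sigma_i=1$, and at the origin otherwise. Under $f_{P_\sigma}$, the direction of the output has density

$$g_\sigma=1+\frac1{2n}\sum_i(1+\sigma_i)(g_i-1).$$

Fix an optimal $\varepsilon$-cover. Given the $u_i$, partition the sign vectors according to the first ball containing $f_{P_\sigma}$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given its cell. Then $\|g_\sigma-g_{\sigma'}\|_1\le4\varepsilon$. With $T_\sigma=\sum_i\sigma_ih_i$, we bound

$$\Theta=\mathbb E\langle g_\sigma-g_{\sigma'},T_\sigma\rangle$$

from both sides.

*Upper bound.* Let $\kappa=2+M\sqrt d+L$, with conjugate exponent $\kappa'$. At each point of the sphere, $T_\sigma$ is a sum of independent symmetric variables bounded by one, with total variance at most one. Bernstein's inequality gives $\mathbb E\|T_\sigma\|_\kappa\le C\kappa$. Also,

$$\|g_\sigma-g_{\sigma'}\|_{\kappa'}\le(4\varepsilon)^{1-1/\kappa}\|g\|_\infty^{1/\kappa}\le4e\varepsilon.$$

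By Hölder's inequality, $\Theta\le CD^2\varepsilon$.

*Lower bound.* Given the $u_i$, let $\mu=\mathbb E[\sigma\mid\text{cell}]$ and $\Sigma=\mathbb E\mu\mu^\top$. Let $U_{il}=\langle g_i,h_l\rangle$. Since $h$ has mean zero and $U_{ii}=\psi$,

$$\Theta=\frac1{2n}\big(n\psi-\mathbb E\operatorname{tr}(U\Sigma)\big).$$

We have $0\preceq\Sigma\preceq I$. A sign with mean $a$ has entropy at most $\log2-a^2/2$. Subadditivity of entropy therefore gives

$$\|\Sigma\|_F^2\le\operatorname{tr}\Sigma\le2I(\sigma;\text{cell})\le2\mathcal E(\varepsilon).$$

Write $h=\sum_{j>k}c_jZ_j$. For $i\ne l$,

$$\mathbb EU_{il}^2=\sum_{j>k}N_jb_j^2c_j^2\le b_{k+1}^2/n.$$

Hence $\mathbb E\operatorname{tr}(U\Sigma)\le\sqrt{2\mathcal E(\varepsilon)\,n(\psi^2+b_{k+1}^2)}$. If the conclusion failed, we would have $\Theta\ge\psi/4$. This contradicts the upper bound when $C_0$ is large. ∎

Let $C_1$ be a large constant, and first suppose $L\ge C_1\Delta$. By (2), it suffices to show that every $\ell\in[0,L-C_1\Delta]$ satisfies

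$$\sqrt{\log\mathcal E(\varepsilon)}\ge\sqrt{F(\ell)}-O(\sqrt\Delta).\tag{9}$$

Each function $h$ constructed below has $\psi\ge e^{-\ell-O(\Delta)}$, with a constant independent of $C_1$. So the hypothesis on $\psi$ in Lemma 5.5 holds once $C_1$ is large.

Put $k=\lfloor k_\ell\rfloor$. By Lemma 5.3(c), both $b_k$ and $b_{k+1}$ equal $e^{-\ell+O(\Delta)}$.

**High accuracy: $\ell\ge L_2$.** If $k\ge1$, apply Lemma 5.5 with $h=Z_k/N_k$, $n=N_k$, and $k-1$ in place of $k$. Here $\psi=b_k$, so

$$\log\mathcal E(\varepsilon)\ge\log N_{\le k}-O(\Delta)=H(k_\ell)-O(\Delta).\tag{10}$$

This is trivial if $k=0$. It proves (9) for $\ell\ge L_2$.

**Reduction for $\ell<L_2$.** Inequality (10) holds for every $\ell$ under consideration. We may therefore assume

$$N_{\le k}\le D^{-C_2}e^{F(\ell)}\tag{11}$$

for a large constant $C_2$. We will choose an integer $n=e^{F(\ell)+O(\Delta)}$, so that $N_{\le k}\le n$. Define

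$$\|f\|_{(n)}=\sup\{\langle f,h\rangle:h\text{ is }n\text{-admissible}\}.$$

The admissible functions form a weakly compact convex subset of $L^2(w)$. By the minimax theorem, $\inf_{\deg p\le k}\|g-p\|_{(n)}$ is the maximum of $\langle g,h\rangle$ over admissible $h$ orthogonal to degree at most $k$. By Lemma 5.5, it is enough to show

$$\|g-p\|_{(n)}\ge e^{-\ell-O(\Delta)}\qquad\text{whenever }\deg p\le k.\tag{12}$$

In the infimum we may assume $\|g-p\|_{(n)}\le\|g\|_{(n)}$. By (7), the function $p/(\sqrt n\|p\|_2)$ is admissible when $p\neq0$. Therefore

$$\|p\|_2\le\sqrt n\,\|p\|_{(n)}\le2\sqrt n\,\|g\|_{(n)}.\tag{13}$$

**Low accuracy: $\ell\le L_1$.** Let $t=t_\ell$, $n=\lfloor1/W(t)\rfloor$ and $h_0=\mathbf 1_{[t,1]}$. Then $h_0$ is admissible. Since $g$ is increasing, Lemma 5.3(a) gives

$$\langle g,h_0\rangle\ge g(t)W(t)\ge e^{-\ell-O(\Delta)}.$$

Let $\alpha=1/\lambda(t)\in[1,2]$, with conjugate exponent $\alpha'\ge2$. Every admissible $h$ has $\|h\|_{\alpha'}\le n^{-1/\alpha'}$. So Lemma 5.3(b) gives

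$$\|g\|_{(n)}\le e^{\Lambda(t)-G(t)/\alpha}\,n^{-1/\alpha'}\le e^{-\ell+O(\Delta)}.$$

By (7) and (13),

$$|\langle p,h_0\rangle|\le W(t)\|p\|_\infty\le2\sqrt{N_{\le k}/n}\;\|g\|_{(n)}.$$

By (11), this is at most $\frac12\langle g,h_0\rangle$ when $C_2$ is large. This proves (12).

**Intermediate accuracy: $L_1<\ell<L_2$.** Let $j=\lfloor k_c\rfloor+1>k$. Every $p$ of degree at most $k$ satisfies

$$\|g-p\|_2^2\ge N_jb_j^2\ge e^{A-O(\Delta)}.\tag{14}$$

Define $t_+$ by $\sqrt{G(t_+)}=\sqrt{G(t_c)}+C_3\sqrt\Delta$. Put $\tau=e^{\Lambda(t_+)}$ and $\alpha=1/\lambda(t_+)>2$. By Lemma 5.3(b) and (5), for $C_3$ large,

$$\|(g-\tau)_+\|_2^2\le\tau^{2-\alpha}\|g\|_\alpha^\alpha\le e^{(G-2J)(t_+)}\le\tfrac14N_jb_j^2.\tag{15}$$

If $F(\ell)<G(t_+)$, then $\sqrt{F(\ell)}\le\sqrt{F(L_1)}+C_3\sqrt\Delta$, and (9) follows from the case $\ell=L_1$.

Otherwise take $n=\lceil e^{A+2\ell}\rceil$. Then $\tau^2\le e^{A+G(t_+)}\le ne^A$. Since $\|g\|_{(n)}\le\|g\|_2/\sqrt n$, inequalities (13) and (7) give $\|p\|_2\le2e^{A/2}$ and $\|p\|_\infty\le2\sqrt{ne^A}$. Thus

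$$h_0=\frac{\min(g,\tau)-p}{3\sqrt{ne^A}}$$

is admissible. By (14) and (15),

$$\langle g-p,h_0\rangle=\frac{\|g-p\|_2^2-\langle g-p,(g-\tau)_+\rangle}{3\sqrt{ne^A}}\ge\frac{\|g-p\|_2^2}{6\sqrt{ne^A}}\ge e^{-\ell-O(\Delta)}.$$

This proves (12), and completes the case $L\ge C_1\Delta$.

**The case $L<C_1\Delta$.** By (2), it suffices to prove

$$\sqrt{\log\mathcal E(5/12)}\ge\sqrt{G(t_0)}-O(\sqrt\Delta).$$

We may assume $M>4$, since otherwise $G(t_0)\le8$. Define $t\le t_0$ by $t/\sqrt{1-t^2}=(M-4)/(\sqrt d+4)$. The function $y\mapsto\sqrt{\log(1+y^2)}$ has derivative at most $\min(1,1/y)$. Hence $\sqrt{G(t)}\ge\sqrt{G(t_0)}-6$.

Draw $n=\lfloor1/(1000W(t))\rfloor$ uniform directions $u_i$. If $n$ is bounded by a constant, then $G(t)=O(\Delta)$ and there is nothing to prove. Let $E_i$ be the set of outputs whose cosine is at least $t$ with $u_i$ and with no other $u_l$.

On input $Mu_i$, the cosine with $u_i$ falls below $t$ with probability at most $2e^{-8}$. By a union bound, the output misses $E_i$ with average probability at most $0.002$. So, for some choice of directions, at least $n/2$ indices have miss probability at most $0.004$.

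By the Gilbert–Varshamov bound, these indices have $e^{cn}$ subsets of equal size, any two of which share at most a fraction $1/20$ of their elements. Take the uniform mixing distribution on each subset. The event $\bigcup_{i\in S\setminus S'}E_i$ shows that the mixtures for $S$ and $S'$ are at TV distance at least

$$0.95\cdot0.996-0.004>5/6.$$

Thus $\mathcal E(5/12)\ge cn\ge e^{G(t)-O(\Delta)}$. ∎

### 5.4 Proof of Theorem 2.3

Let $\ell=L+C\Delta$ and $\eta=e^{-\ell}$. We show that

$$m^*(2\eta)\le\lceil e^{F_1(\ell)}\rceil\qquad\text{and}\qquad\mathcal E(2\eta)\le D^{O(1)}e^{F_2(\ell)}.\tag{16}$$

For $C$ large, Lemma 5.4 then bounds both $\log m^*(\varepsilon)$ and $\log\mathcal E(\varepsilon)$ by $F(\ell)+O(\Delta)$. The theorem follows from (2).

**Sampling.** The first bound in (16) holds for every $\ell\ge0$. We use the von Bahr–Esseen inequality [19]: independent centered variables satisfy $\mathbb E|\sum Y_i|^\alpha\le2\sum\mathbb E|Y_i|^\alpha$ for $1\le\alpha\le2$.

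Take $t\in[t_0,t_c]$, with $\alpha$ and $q$ as in Lemma 5.2. Apply the inequality to the centered values of $\varphi_{X_i}(y)/q(y)$, and integrate against $q$. This gives

$$\mathbb E\|f_{P_m}-f_P\|_1\le\big(2^{1+\alpha}m^{1-\alpha}e^{\alpha\Lambda-G}\big)^{1/\alpha}\le4\exp\big(-J-(1-\tfrac1\alpha)(\log m-G)\big).$$

For $t=\min(t_\ell,t_c)$ and $m\ge e^{F_1(\ell)}$, the right side is at most $4\eta$.

**Sampling only the high harmonics.** Let $k=\lfloor k_\ell\rfloor$, and take $K$ as in (8). At a cost of $\eta$ in $L^1$, assume that $P$ is supported on a fixed $\eta$-net of the ball, of size at most $(3M/\eta)^d$.

We cover the functions $\mathbb E_PR_X$ in $L^1(\gamma)$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the angular degrees $k<j\le K$.

By (8), the function $(I-\Pi)\mathbb E_PR_X$ is within $\eta$ of a polynomial of degree at most $K$, angular degree at most $k$, and $L^2(\gamma)$ norm at most $e^{M^2/2}$. These polynomials lie in a space of dimension at most $(K+1)N_{\le k}$. They therefore have an $\eta$-net of log-cardinality at most

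$$D^{O(1)}N_{\le k}\le D^{O(1)}e^{F_2(\ell)}.$$

It remains to cover $\Pi\,\mathbb E_PR_X$. In polar coordinates $x=au$ and $y=\rho\omega$,

$$R_x(y)=e^{-a^2/2}e^{a\rho\langle u,\omega\rangle}=\sum_j\xi_j(a,\rho)Z_j(\langle u,\omega\rangle).$$

Each power of $\langle u,\omega\rangle$ is a positive semidefinite kernel. So $e^{a^2/2}\xi_j(a,\rho)$ is a power series in $a\rho$ with nonnegative coefficients.

For $\rho\sim\chi_d$, the mean $\mathbb E_\rho\xi_j(a,\rho)$ is the coefficient $b_j$ computed at radius $a$. It is at most its value at radius $M$. Comparing $a^2$ with the next point of the grid $\{\min(i,M^2):1\le i\le\lceil M^2\rceil\}$ gives

$$\mathbb E_\rho\sup_{a\le M}\xi_j(a,\rho)\le\sqrt e\,\lceil M^2\rceil\,b_j.$$

Now apply the variance bound behind (1) separately for each degree $j$ and each output radius $\rho$:

$$\mathbb E\Big\|\frac1m\sum_{i\le m}\Pi R_{X_i}-\Pi\,\mathbb E_PR_X\Big\|_{L^1(\gamma)}\le\frac{CM^2}{\sqrt m}\sum_{k<j\le K}\sqrt{N_j}\,b_j.$$

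Every $j$ in this sum has $B(j)\ge\ell$, so $N_jb_j^2\le D^{O(1)}\eta^2e^{F_2(\ell)}$. The right side is therefore at most $\eta$ for some $m\le D^{O(1)}e^{F_2(\ell)}$. There are at most $(3M/\eta)^{dm}$ possible averages.

Adding an average to a point of the polynomial net gives a cover of $L^1$ radius $4\eta$. This proves the second bound in (16). ∎

### 5.5 Proof of Corollary 3.1

Put $S=M^2+L$. It suffices to treat two cases along subsequences.

**Case $\log d<\sqrt S$.** By (3), we need $F/\Delta\to\infty$. Here $\Delta=O(\log d+\log S)=O(\sqrt S)$.

If $M^2\ge L$, then $F\ge\frac d2\log(1+S/(2d))$. For $d\le\sqrt S$, this is at least $cd\log S$. For $d>\sqrt S$, it is at least $c\min(d,S)$. Both bounds dominate $\Delta$.

If $L>M^2$, then $L>L_1$, so $F=F_2\ge H(k_L)$. By (6), $k_L\ge cL/\Delta\ge c\sqrt S$. Let $b=\max(d,k_L)$ and $a=\min(d,k_L,\sqrt b)$. Then $a\to\infty$ and $\Delta=O(\log b)$. Since $H$ is symmetric and increasing in $(d,k)$, we get $H(k_L)\ge\frac a2\log b$.

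**Case $\log d\ge\sqrt S$.** Put $u=t\sqrt d$, and note that $t_c\sqrt d\le2M$. Uniformly for $u\le3M$,

$$G=\frac{u^2}2+O(M^4/d),\qquad J=\frac{(u-M)^2}2+O(M^4/d).$$

It follows that $F_1\sim F_\infty\asymp S$. If $L\le L_2$, then $F=F_1$.

If $L>L_2$, then (6) gives $k_L=O(\sqrt S)$, and $(H-2B)'(k)\ge-\log(7k)$ for $k\le k_L$. Hence $F\ge2L-o(S)$. The equation for $k_c$ in the proof of Lemma 5.1 also gives $M^2\le6k_c\le6k_L=o(S)$. Since $F\le F_1$, we again have $F\sim F_\infty$.

The sampling bound in (16) gives

$$\log m^*\le F_1(L+\log2)+1\sim F_\infty.$$

For the converse, $m^*$ is nondecreasing in $d$: one can embed $P$ in a larger space and project its approximation back. Apply (3) in dimension $\lceil e^{\sqrt S}\rceil$, where $\Delta=O(\sqrt S)=o(F)$. ∎

**The fixed-radius example.** Let $d=\lceil L^a\rceil$ with $a>1$. By (6), $2B'(k)\sim\log d$ uniformly for $k\le d$. So $L_2=o(L)$ and $k_L\sim2L/\log d$. Therefore

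$$F=H(k_L)\sim k_L\log(d/k_L)\sim2(1-1/a)L.$$

The case $a\le1$ follows by monotonicity in $d$.
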